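# Unlabeled Data Reconcile Consistency and Robustness in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of a conditional median when the labeled sample follows Huber's gross-error model, with outliers in both variables and an unknown contamination level, and a clean unlabeled sample is available. If the number of unlabeled points stays bounded, every universally consistent estimator has breakdown point zero in $L^q$, $q<\infty$, unless the input distribution has finite support. If this number tends to infinity, however slowly, we construct a universally consistent estimator with breakdown point $1/2$ whose maximum bias vanishes with the contamination level. In a regular symmetric location model, its maximum bias equals that of the sample median, which is the smallest possible. The construction can be wrapped around any learner, such as kernel Huber regression. On clean data it returns the learner's truncated output with probability tending to one, provided the target is bounded and the learner has a polynomial rate. A second estimator uses as many unlabeled as labeled points. For regular design and noise densities, it adapts jointly to a small contamination level and to Besov smoothness in every $L^q$, $1<q\le\infty$, at rates that are minimax up to logarithms of the sample size $N$. For the uniform norm at confidence $1-1/N$, order $N$ unlabeled points are necessary.

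**Keywords:** robust regression; semi-supervised data; universal consistency; breakdown point; maximum bias; adaptive estimation

**MSC:** 62G35; 62G08

## 1. Introduction

A nonparametric regression method is expected to recover an arbitrary target from enough data. A robust method is expected to change little when a small share of the data is wrong. For a location parameter, Huber [1] showed how to be both consistent and robust. In nonparametric regression the two aims conflict. For kernel methods with a Lipschitz loss, consistency needs a regularization parameter tending to zero, while the bounds on the influence function grow like its reciprocal [2]. Hable and Christmann proved that qualitative robustness is lost along such sequences [3] and traced this to the ill-posedness of the problem [4].

Wang et al. [5] brought unlabeled data into this subject. They analyzed Huber regression in a reproducing kernel Hilbert space (RKHS) and used unlabeled inputs to improve its rates for targets outside that space. Their data contain no gross errors, and their robustification parameter grows with the sample size. They point out that, in their bounds, robustness is paid for by slower convergence. We ask whether unlabeled data can remove the conflict itself.

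Let $\mathcal X$ be a Polish space, and let $\rho$ be a Borel probability measure on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$. Write

$$Y=f^*(X)+\xi,$$

where $f^*(x)$ is the median of $\rho(\cdot|x)$. The labeled sample $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn independently from

$$P=(1-\epsilon)\rho+\epsilon Q, \tag{1}$$

where $\epsilon$ is unknown and $Q$ is an arbitrary distribution on $\mathcal X\times\mathbb R$. Independently of $D$, we observe $\tilde N=\tilde N(N)$ independent points from $\rho_{\mathcal X}$. We write $\|\cdot\|_q$ for the norm of $L^q(\rho_{\mathcal X})$. The *maximum bias* of an estimator $\hat f$ is

$$B_q(\rho,\epsilon)=\inf\Big\{c>0:\ \lim_{N\to\infty}\ \sup_Q\ \mathbb P\big(\|\hat f-f^*\|_q>c\big)=0\Big\}. \tag{2}$$

The supremum is inside the limit, so the outliers may be tailored to the sample size. Consistency at $\rho$ means $B_q(\rho,0)=0$. The *breakdown point* at $\rho$ is $\sup\{\epsilon:B_q(\rho,\epsilon)<\infty\}$.

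Our main result is that universal consistency is compatible with a positive breakdown point, at input distributions with infinite support, exactly when $\tilde N\to\infty$. In that case the breakdown point can be $1/2$, and we identify the part of the bias that no consistent estimator can avoid. We then obtain adaptive finite-sample rates when $\tilde N\ge N$. Both constructions use one device. Outliers can take over a region only by overpopulating it, and the unlabeled sample tells us how many points the region should contain. We therefore count ranks using that number.

Known rates under contamination concern a specified function class. Du et al. [6] use local medians on a fixed grid, so their inputs are clean. Zhao and Wan [7] and Li and Neykov [8] allow corrupted inputs, and the latter assume a known bound on $\epsilon$. For pointwise density estimation, Liu and Gao [9] proved that joint adaptation to smoothness and to $\epsilon$ is impossible. Clean covariates are known to help in linear regression [10], and clean reference samples are used to filter outliers in efficient classification [11]. Our second estimator borrows the comparison of scales from [12,13] and the use of residual signs on many sets from [14].

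## 2. Assumptions and Main Results

We describe the noise through its quantiles. For $0\le u<1/2$, let

$$b(x,u)=\inf\big\{a>0:\ \rho(\xi\le a\,|\,x)>\tfrac12+u\ \text{ and }\ \rho(\xi\ge -a\,|\,x)>\tfrac12+u\big\}.$$

If the median at $x$ is unique, then $b(x,u)\downarrow b(x,0)=0$ as $u\downarrow0$. For $\epsilon<1/2$, put

$$u_\epsilon=\frac{\epsilon}{2(1-\epsilon)},\qquad\text{so that}\qquad (1-\epsilon)\big(\tfrac12+u_\epsilon\big)=\tfrac12 .$$

Thus $b(x,u_\epsilon)$ is the maximum bias of the ordinary median of the single distribution $\rho(\cdot|x)$.

For $1\le q<\infty$, let $\mathcal P_q$ be the set of all $\rho$ whose conditional median is unique almost everywhere and which satisfy

$$f^*\in L^q(\rho_{\mathcal X}),\qquad b(\cdot,u)\in L^q(\rho_{\mathcal X})\quad\text{for all }u<\tfrac12. \tag{3}$$

By Markov's inequality, (3) holds whenever $\mathbb E|Y|^q<\infty$. It also allows noise without moments, such as Cauchy noise. No smoothness is required and the marginal is arbitrary. We call an estimator *universally consistent* if $B_q(\rho,0)=0$ for every $\rho\in\mathcal P_q$.

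### 2.1. Limits of Consistent Estimators

The first result lists what consistency rules out. Part (a) is an elementary gross-error counterpart of the conflict described in [3,4].

**Theorem 1.** *Let $1\le q<\infty$, let $\hat f$ be universally consistent, and let $\rho\in\mathcal P_q$.*

*(a) If $\tilde N$ does not tend to infinity and $\rho_{\mathcal X}$ is not finitely supported, then $B_q(\rho,\epsilon)=\infty$ for every $0<\epsilon<1$.*

*(b) For any $\tilde N$ and $0<\epsilon<1/2$, we have $B_q(\rho,\epsilon)\ge\sup_{u<u_\epsilon}\|b(\cdot,u)\|_q$. For $\epsilon>1/2$, we have $B_q(\rho,\epsilon)=\infty$.*

In particular, no choice of loss function or regularization makes a universally consistent supervised method robust in the sense of (2).

### 2.2. Consistency and Robustness in Semi-Supervised Learning

Suppose we have $n$ labeled points, $n$ unlabeled points and a number $t\ge1$. For $A\subset\mathcal X$, let $n_A$ and $\tilde n_A$ count the labeled and unlabeled inputs in $A$. Define

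$$k_A=\Big\lfloor\Big(\sqrt{\min\{n_A,\tilde n_A\}/2}-3\sqrt t\Big)_+^2\Big\rfloor . \tag{4}$$

For a function $\varphi$, let $J_A(\varphi)$ be the closed interval from the $k_A$-th smallest to the $k_A$-th largest residual $y_i-\varphi(x_i)$ with $x_i\in A$. If $k_A=0$, let $J_A(\varphi)=\mathbb R$, with endpoints $\pm\infty$. We call $A$ *crowded* if

$$\sqrt{n_A}>\sqrt{\tilde n_A}+2\sqrt t .$$

On clean data, $J_A$ is the familiar confidence interval for a median. Once $n_A\ge\tilde n_A$, further labeled points can only enlarge it.

Let $m=m(N)\to\infty$ with $m\le\min\{\tilde N,N/2\}$. Set aside $m$ labeled and $m$ unlabeled points, and use them in (4) with $n=m$ and $t=\log m$. The estimator takes two measurable functions as inputs:

- a *learner* $h$, computed in any way from the data not set aside;
- a *pilot* $g$, computed in any way from all the data.

Fix nested finite partitions $\mathcal D_0=\{\mathcal X\},\mathcal D_1,\dots$ that generate the Borel sets. Let $j(m)$ be the largest $j\le m$ with $|\mathcal D_j|\le m^{1/4}$. Put $\eta=m^{-1/4}$, and let $\bar h$ be $h$ truncated to $[-\log m,\log m]$. Let $\mathcal A$ be the common refinement of $\mathcal D_{j(m)}$ and the sets $\{i\eta\le\bar h<(i+1)\eta\}$, $i\in\mathbb Z$. For $x\in A\in\mathcal A$, write $J_A(0)=[L_A,U_A]$ and define

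$$\hat f(x)=\text{the point of }[L_A-2\eta,\ U_A+2\eta]\text{ nearest to }
\begin{cases} g(x), & A\text{ crowded},\\ \bar h(x), & \text{otherwise}.\end{cases} \tag{5}$$

This rule uses neither $\epsilon$ nor $q$.

**Theorem 2.** *Let $1\le q<\infty$, $\rho\in\mathcal P_q$ and $\tilde N\to\infty$. For every learner and every pilot, the estimator (5) has the following properties.*

*(a) It is consistent at $\rho$.*

*(b) For every $\epsilon<1/2$,*

$$\Big\|\Big(|\hat f-f^*|-\max\big\{|g-f^*|,\ b(\cdot,u_\epsilon)\big\}\Big)_+\Big\|_q\longrightarrow0 \tag{6}$$

*in probability, uniformly in $Q$.*

*(c) If $\epsilon=0$, $f^*$ is bounded, and $\mathbb P(\|h-f^*\|_1>m^{-2})\to0$, then $\mathbb P(\hat f\equiv\bar h)\to1$.*

The leading constant in (6) is one. Any robust pilot can therefore be made universally consistent, and the only price is the quantile term that Theorem 1(b) shows to be unavoidable. The simplest pilot already gives the following.

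**Corollary 1.** *Under the conditions of Theorem 2, let $g$ be the constant function equal to a median of $y_1,\dots,y_N$.*

*(a) The breakdown point of $\hat f$ at $\rho$ is $1/2$.*

*(b) $B_q(\rho,\epsilon)\to0$ as $\epsilon\to0$.*

*(c) Suppose $f^*$ is constant and $\xi$ is independent of $X$, with a symmetric, continuous, strictly increasing distribution function $F$. Then*

$$B_q(\rho,\epsilon)=F^{-1}\Big(\frac1{2(1-\epsilon)}\Big),\qquad 0\le\epsilon<\tfrac12, \tag{7}$$

*and no universally consistent estimator has a smaller maximum bias at $\rho$.*

**Remark 1.** The curve (7) is that of the sample median. For unimodal $F$, it is Huber's minimax bias curve for location estimators [1]. Those estimators assume that $f^*$ is constant, whereas (5) attains the same curve and is consistent on all of $\mathcal P_q$.

**Remark 2.** If $m\le\log N$, the condition on $h$ in Theorem 2(c) holds for every learner with a polynomial rate. For example, let $h$ be the kernel Huber estimator under the conditions of [5, Corollary 1], with source exponent $r\in[1/2,1]$ and capacity exponent $s$. Suppose the conditional mean is the unique conditional median. Then $f^*$ is bounded and truncation eventually cannot increase the error. So (5) keeps the optimal rate $N^{-r/(2r+s)}$ in probability on clean data, while acquiring the properties in Corollary 1.

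**Remark 3.** The Huber loss with a fixed threshold $\sigma$ is also covered. If $\omega$ is uniform on $[-\sigma,\sigma]$, then $\sigma\,\mathbb E\,\mathrm{sign}(z+\omega)=\max\{-\sigma,\min\{z,\sigma\}\}$. Hence the minimizers of the conditional Huber risk are the conditional medians of $Y+\omega$. Adding independent copies of $\omega$ to the responses preserves the form (1). Theorem 2, and Theorem 3 below, therefore apply to the Huber regression function when the law of $(X,Y+\omega)$ meets their assumptions.

### 2.3. Adaptive Rates in Semi-Supervised Learning

Now let $\mathcal X=[0,1]^d$ and $\tilde N\ge N$. Fix a degree $\nu\ge0$, and put $M=\max\{1,4d\nu^2\}$. We use the dyadic cubes $I$ of volume $|I|\ge1/N$. Each is split into $M^d$ congruent cubes, called its *pieces*. Apply (4) with $n=N$ and $t=\log(64M^dN^2)$.

For a polynomial $\varphi$ of degree at most $\nu$, with $A$ running over the pieces of $I$, define

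$$V_I(\varphi)=\max_A\ \inf_{z\in J_A(\varphi)}|z|,\qquad W_I(\varphi)=\max_A\ \sup_{z\in J_A(\varphi)}|z|.$$

For $x\in I$, define the score

$$S_x(I,\varphi)=\max\Big\{W_I(\varphi),\ \max_{I':\,x\in I'\subseteq I}V_{I'}(\varphi)\Big\}. \tag{8}$$

Let $(\hat I,\hat\varphi)$ minimize $S_x$ to within $1/N$, and set $\tilde f(x)=\hat\varphi(x)$. To make this measurable, take the first such pair in a fixed enumeration of pairs with rational coefficients. If all scores are infinite, set $\tilde f(x)=0$.

Fix a version of $f^*$ defined everywhere, and let $a_I=\inf_\varphi\sup_I|f^*-\varphi|$. Put $b(u)=\operatorname{ess\,sup}_xb(x,u)$ for $u<1/2$, and $b(u)=\infty$ otherwise. Finally, let

$$w_I=\max_{A\text{ a piece of }I}\ b\Big(\frac{2\epsilon Q_{\mathcal X}(A)}{\rho_{\mathcal X}(A)}+42\sqrt{\frac{t}{N\rho_{\mathcal X}(A)}}\Big),$$

with $w_I=\infty$ if some piece has $\rho_{\mathcal X}$-measure zero.

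**Theorem 3.** *Let $\tilde N\ge N$. For every $\rho$ with unique conditional medians, every $\epsilon<1/2$ and every $Q$, with probability at least $1-1/N$,*

$$|\tilde f(x)-f^*(x)|\le\min_{I\ni x}\Big\{5a_I+4\max\{w_I,\ b(u_\epsilon)\}\Big\}+\frac2N\qquad\text{for all }x. \tag{9}$$

So at each point the estimator does nearly as well as the best cube, chosen with knowledge of both the local smoothness and the positions of the outliers.

To obtain rates we make three assumptions.

- **(A1)** The marginal $\rho_{\mathcal X}$ has a density between two positive constants.
- **(A2)** There are $\kappa,u_0>0$ such that $b(u)\le\kappa u$ for $u\le u_0$.
- **(A3)** For some $1\le p\le\infty$, $d/p<\beta\le\nu+1$ and $R>0$, every dyadic side length $\ell$ satisfies $\big(\sum_{I\text{ of side }\ell}|I|\,a_I^p\big)^{1/p}\le R\ell^\beta$. For $p=\infty$ the left side is $\max_Ia_I$.

Condition (A2) holds if the conditional noise densities are uniformly bounded below on a fixed neighborhood of zero. Condition (A3) holds on Hölder balls ($p=\infty$), on Sobolev balls and, for $\beta<\nu+1$, on balls of the Besov space $B^\beta_{p,\infty}$. Write $\alpha=\beta-d/p$ and $\delta=(\log N)/N$.

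**Corollary 2.** *Assume (A1)–(A3) and $\tilde N\ge N$, and let $1<q\le\infty$. There are $C,N_0,\epsilon_0>0$, depending only on $d,\nu,q$ and the constants in the assumptions, such that for $N\ge N_0$, $\epsilon\le\epsilon_0$ and every $Q$, with probability at least $1-1/N$,*

$$\|\tilde f-f^*\|_q\le C\Big(\delta^{\frac{\beta}{2\beta+d}}+\delta^{\frac{\alpha+d/q}{2\alpha+d}}+\epsilon^{\frac{\alpha+d/q}{\alpha+d}}\Big). \tag{10}$$

*In the boundary case $q=p(2\beta+d)/d<\infty$, the first term is multiplied by $(\log N)^{1/q}$.*

The estimator knows none of $\epsilon,\beta,p,R,q,\kappa$. The first two terms of (10) are, up to logarithms, the minimax rates for clean Gaussian data [15,16]. The exponent of $\epsilon$ also appears in robust density estimation [17]. The next theorem shows that this exponent is optimal, and that for the uniform norm the amount of unlabeled data is too.

**Theorem 4.** *Let the noise be standard Laplace and independent of $X$.*

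*(a) Let $\rho_{\mathcal X}$ be uniform, and fix $q$ and the parameters in (A3). There is $c>0$ such that, for all $N,\tilde N$, all $0<\epsilon<1/2$ and every estimator $\hat f$, some $f^*$ satisfying (A3) and some $Q$ give*

$$\mathbb P\Big(\|\hat f-f^*\|_q\ge c\,\epsilon^{\frac{\alpha+d/q}{\alpha+d}}\Big)\ge\tfrac12 .$$

*(b) Let $p=q=\infty$, $R>0$ and $0<\beta_0<\beta_1\le\nu+1$. Suppose one estimator satisfies the conclusion of Corollary 2, with some constants $C,N_0,\epsilon_0$, for both $\beta=\beta_0$ and $\beta=\beta_1$ and all design densities between $1/2$ and $2$. Then $\tilde N\ge cN$ for some $c>0$ and all large $N$.*

## 3. Proofs

### 3.1. Useful Estimates

We use Okamoto's inequality [18]: every binomial variable $Z$ satisfies

$$\mathbb P\big(|\sqrt Z-\sqrt{\mathbb EZ}|>\sqrt t\big)\le2e^{-t}. \tag{11}$$

**Lemma 1.** *Consider (4) under model (1) with $\epsilon<1/2$. Fix a set $A$ with $\mu=\rho_{\mathcal X}(A)>0$, a function $\varphi$ and a real number $a$. Write $J_A(\varphi)=[L,U]$ and*

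$$G=\rho\big(Y-\varphi(X)\le a\,\big|\,X\in A\big),\qquad e_A=\frac{\epsilon Q_{\mathcal X}(A)}{\mu},\qquad\gamma=\sqrt{\frac t{n\mu}}.$$

*With probability at least $1-8e^{-t}$, all of the following hold.*

*(i) If $(1-\epsilon)G\ge\frac12-\gamma^2$, then $L\le a$.*

*(ii) If $G\ge\frac12+2e_A+42\gamma$, then $U\le a$.*

*(iii) If $G\ge\frac12+u_\epsilon+42\gamma$ and $A$ is not crowded, then $U\le a$.*

*(iv) If $\epsilon=0$, then $A$ is not crowded.*

*The mirror statements, obtained by changing the signs of all residuals, hold with the same probability.*

**Proof.** Let $Z$ count the labeled points in $A$ with residual at most $a$, and let $Z'=n_A-Z$. Put $\lambda=n\mu$ and $\pi=1-\epsilon+e_A$, so that $\sqrt t=\gamma\sqrt\lambda$. Then

$$\mathbb En_A=\lambda\pi,\quad\mathbb E\tilde n_A=\lambda,\quad\mathbb EZ\ge\lambda(1-\epsilon)G,\quad\mathbb EZ'\le\lambda\big(\pi-(1-\epsilon)G\big).$$

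We work on the event that the square root of each of these four binomial variables is within $\sqrt t$ of the square root of its mean. By (11), this event has the stated probability. Part (iv) is immediate.

In case (i), $\mathbb EZ\ge\lambda/2-t$. Hence

$$\sqrt Z\ge\sqrt{\lambda/2}-2\sqrt t\ge\sqrt{\tilde n_A/2}-3\sqrt t.$$

Thus $Z\ge k_A$, which gives $L\le a$.

For (ii) and (iii), we find $z\in(0,1]$ such that

$$\sqrt{\min\{n_A,\tilde n_A\}/2}\ge\sqrt\lambda(\sqrt z-3\gamma),\qquad\mathbb EZ'\le\lambda(z-16\gamma). \tag{12}$$

This suffices. Indeed $\sqrt{z-16\gamma}\le\sqrt z-8\gamma$ and $t\ge1$, so

$$\sqrt{Z'+1}\le\sqrt{\mathbb EZ'}+2\sqrt t\le\sqrt\lambda(\sqrt z-6\gamma)\le\sqrt{\min\{n_A,\tilde n_A\}/2}-3\sqrt t.$$

Therefore $Z'+1\le k_A$. Fewer than $k_A$ residuals exceed $a$, and so $U\le a$.

In case (ii), take $z=(1-\epsilon)/2$. Both counts have mean at least $2\lambda z$, which gives the first part of (12). Since $1-\epsilon\ge1/2$,

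$$\mathbb EZ'/\lambda\le(1-\epsilon)(1-G)+e_A\le z-21\gamma.$$

In case (iii), $G\le1$ forces $\gamma\le1/84$. Since $A$ is not crowded, $\sqrt\pi\le1+4\gamma$, and hence $\pi\le1+10\gamma$. Take $z=\pi/2\le1$. The first part of (12) follows from

$$\sqrt{\min\{n_A,\tilde n_A\}}\ge\sqrt{n_A}-2\sqrt t\ge\sqrt\lambda(\sqrt\pi-3\gamma).$$

The second follows from $\mathbb EZ'/\lambda\le\pi-\frac12-21\gamma\le z-16\gamma$. □

The partition in (5) depends on the learner, and hence on the outliers. We therefore need control of the cell quantiles that is uniform over partitions.

Put $\zeta=42m^{-1/8}\sqrt{\log m}$. Fix $u<1/2$, and take $m$ so large that $u+\zeta<1/2$. For a cell $A$ of positive measure, define

$$a_A^+(u)=\min\{a:\rho(Y\le a|A)\ge\tfrac12+u+\zeta\},\qquad a_A^-(u)=\max\{a:\rho(Y\ge a|A)\ge\tfrac12+u+\zeta\}.$$

For $x\in A$, let

$$\Delta_u(x)=\Big(\max\{a_A^+(u)-f^*(x),\ f^*(x)-a_A^-(u)\}-b(x,u)\Big)_+ .$$

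**Lemma 2.** *If $\rho\in\mathcal P_q$ and $0\le u<1/2$, then $\|\Delta_u\|_q\to0$ as $m\to\infty$, uniformly over finite partitions that refine $\mathcal D_{j(m)}$.*

**Proof.** Take any sequence $\mathcal A_m$ of such partitions, and let $A_m(x)$ be the cell containing $x$. The function $x\mapsto\rho(Y\le a|A_m(x))$ is the $L^2$ projection of $x\mapsto\rho(Y\le a|x)$ onto the functions that are constant on cells. Its error is at most that of the projection for $\mathcal D_{j(m)}$, which tends to zero by martingale convergence. The same holds for the events $\{Y\ge a\}$.

So every subsequence has a further subsequence along which these functions converge almost everywhere for all rational $a$. If $a>f^*(x)+b(x,u)$ is rational, then $\rho(Y\le a|x)>\frac12+u$, and hence eventually $a^+_{A_m(x)}(u)\le a$. Together with the mirror argument, this gives $\Delta_u\to0$ almost everywhere along the subsequence.

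Fix $u'\in(u,1/2)$, and let $H=|f^*|+b(\cdot,u')$, which lies in $L^q$. For $a>0$,

$$\rho(Y\le a|A)\ge(\tfrac12+u')\,\rho_{\mathcal X}(H\le a|A)\ge(\tfrac12+u')\big(1-a^{-q}\,\mathbb E[H^q|A]\big).$$

Once $\zeta\le(u'-u)/2$, this yields $a_A^+(u)\le C\,\mathbb E[H^q|A]^{1/q}$, with $C$ depending only on $u,u',q$. The same bound holds for $-a_A^-(u)$. Consequently

$$\Delta_u\le C\,\mathbb E[H^q|\mathcal A_m]^{1/q}+|f^*|.$$

The conditional expectations of one integrable function are uniformly integrable, so Vitali's theorem completes the proof. □

### 3.2. Error Decomposition

Condition on the learner. The partition $\mathcal A$ is then fixed and has at most $4m^{1/2}\log m$ cells. Call a cell *light* if its $\rho_{\mathcal X}$-measure is below $m^{-3/4}$, and *heavy* otherwise. On heavy cells, $42\gamma\le\zeta$.

The union $E_0$ of the light cells has measure at most $4m^{-1/4}\log m$. Hence the function

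$$\Gamma=2\eta+(\log m+|f^*|)\mathbf 1_{E_0}$$

satisfies $\|\Gamma\|_q\to0$, uniformly in the learner.

**Proposition 1.** *Fix $\rho\in\mathcal P_q$, $\epsilon<1/2$ and $0<v<1/4$. With probability $1-O(m^{-1/2}\log m)$, uniformly in $Q$ and the learner, the following bounds hold almost everywhere:*

$$|\hat f-f^*|\le\max\{|g-f^*|,\ b(\cdot,u_\epsilon)\}+\Delta_{u_\epsilon}\quad\text{on crowded cells}, \tag{13}$$

$$|\hat f-f^*|\le b(\cdot,u_\epsilon)+\Delta_{u_\epsilon}+\Gamma\quad\text{on all other cells}, \tag{14}$$

$$|\hat f-f^*|\le b(\cdot,2v)+\Delta_{2v}+2\eta\quad\text{on heavy cells with }e_A\le v. \tag{15}$$

**Proof.** Apply Lemma 1 with $\varphi=0$ to every cell of positive measure, at the thresholds $a_A^+(u_\epsilon)$ and $a_A^+(2v)$. Apply its mirror form at $a_A^-(u_\epsilon)$ and $a_A^-(2v)$. Since $e^{-t}=1/m$, a union bound gives the stated probability.

Part (i) gives $L_A\le a_A^+(u_\epsilon)$ and $U_A\ge a_A^-(u_\epsilon)$. If $z$ is the value being projected in (5), then

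$$\min\{z,U_A\}\le\hat f(x)\le\max\{z,L_A\}.$$

It follows that

$$|\hat f(x)-f^*(x)|\le\max\big\{|z-f^*(x)|,\ b(x,u_\epsilon)+\Delta_{u_\epsilon}(x)\big\}.$$

On a crowded cell $z=g(x)$, which proves (13). On a light cell that is not crowded, $|z-f^*(x)|\le\Gamma(x)$, which proves (14) there.

On a heavy cell that is not crowded, part (iii) gives $J_A(0)\subseteq[a_A^-(u_\epsilon),a_A^+(u_\epsilon)]$. Since $\hat f(x)$ lies within $2\eta$ of $J_A(0)$, (14) follows. In the same way, part (ii) gives (15). □

### 3.3. Deriving Main Results

**Proof of Theorem 1.** Each distribution $P$ constructed below has three properties. Its marginal has a bounded density with respect to $\rho_{\mathcal X}$. Its conditional law at $x$ is a mixture of $\rho(\cdot|x)$ and a point mass at $f_P(x)$, where $f_P\in L^q$. Its unique conditional median is $f_P(x)$. The noise quantiles of such a $P$ are at most $b(x,u)+|f_P(x)-f^*(x)|$, so $P\in\mathcal P_q$.

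(a) Pass to a subsequence on which $\tilde N\le n_0$. Choose $A$ with $0<\mu=\rho_{\mathcal X}(A)\le\epsilon$. Under $Q$, draw $X$ from $\rho_{\mathcal X}(\cdot|A)$ and set $Y$ equal to a constant $H>0$. On $A$, the conditional law under $P$ gives $H$ the weight at least

$$\frac{\epsilon/\mu}{1-\epsilon+\epsilon/\mu}>\frac12.$$

So $f_P=H$ on $A$, and $f_P=f^*$ elsewhere.

If the unlabeled points were drawn from $P_{\mathcal X}$, consistency at $P$ would give $\mathbb P(\|\hat f-f_P\|_{L^q(P_{\mathcal X})}>1)\to0$. Since $\rho_{\mathcal X}\le P_{\mathcal X}/(1-\epsilon)$, drawing them from $\rho_{\mathcal X}$ multiplies this probability by at most $(1-\epsilon)^{-n_0}$. With probability tending to one, therefore,

$$\|\hat f-f^*\|_q\ge H\mu^{1/q}-\|f^*\|_q-(1-\epsilon)^{-1/q}.$$

As $H$ is arbitrary, $B_q(\rho,\epsilon)=\infty$.

(b) Under $Q$, draw $X$ from $\rho_{\mathcal X}$ and set $Y=f^*(X)+s(X)$, with $s$ chosen below. Then $P_{\mathcal X}=\rho_{\mathcal X}$, so the whole data set is a clean sample for $P$. If $f_P=f^*+s$, consistency at $P$ gives $B_q(\rho,\epsilon)\ge\|s\|_q$.

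For $\epsilon>1/2$, any constant $s$ works. For $\epsilon<1/2$, fix $u<u_\epsilon$ and $\theta\in(0,1)$, and let $|s(x)|=\theta b(x,u)$. Where $b(x,u)>0$, at least one of $\rho(\xi\le|s(x)|\mid x)$ and $\rho(\xi\ge-|s(x)|\mid x)$ is at most $\frac12+u$. Take $s(x)>0$ if the first is, and $s(x)<0$ otherwise. Under $P$, each open half-line with endpoint $f^*(x)+s(x)$ then has conditional mass less than $1/2$. So $f_P=f^*+s$, and letting $\theta\to1$ finishes the proof. □

**Proof of Theorem 2.** Part (b) follows from (13), (14) and Lemma 2.

If $\epsilon=0$, Lemma 1(iv) shows that no cell is crowded, with probability tending to one. Since $b(\cdot,0)=0$, (14) and Lemma 2 give part (a).

For (c), suppose that $\log m\ge\|f^*\|_\infty$ and $\|h-f^*\|_1\le m^{-2}$. By Markov's inequality,

$$\rho_{\mathcal X}(|\bar h-f^*|>\eta)\le m^{-7/4}\le t/m.$$

Let $A$ be a cell of measure $\mu>0$ on which $c\le\bar h<c+\eta$. Then $c-\eta\le f^*\le c+2\eta$ on all of $A$ except a fraction of at most $t/(m\mu)=\gamma^2$. Hence $\rho(Y\le c+2\eta|A)$ and $\rho(Y\ge c-\eta|A)$ are both at least $\frac12-\gamma^2$.

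By Lemma 1(i) and a union bound, with probability tending to one every such cell has $L_A\le c+2\eta$ and $U_A\ge c-\eta$. Thus $\bar h(x)\in[L_A-2\eta,U_A+2\eta]$ for $x\in A$. No cell is crowded, so $\hat f=\bar h$ on these cells. Cells of measure zero almost surely contain no data, and there too $\hat f=\bar h$. □

**Proof of Corollary 1.** Let $\epsilon<1/2$, and choose $K$ with $(1-\epsilon)\rho(|Y|\le K)>1/2$. By Hoeffding's inequality, $|g|\le K$ with probability tending to one, uniformly in $Q$. Then (3) and (6) give $B_q(\rho,\epsilon)<\infty$. Together with Theorem 1(b), this proves (a).

For (b), let $0<\epsilon<1/16$. One constant $K$ serves for all such $\epsilon$. Take $v=\sqrt\epsilon$. The cells with $e_A>v$ have total measure at most $\epsilon/v=\sqrt\epsilon$. Use (6) on these cells and on the light cells, and use (15) on the rest. This gives

$$B_q(\rho,\epsilon)\le\|b(\cdot,2\sqrt\epsilon)\|_q+\sup_{E:\ \rho_{\mathcal X}(E)\le2\sqrt\epsilon}\big\|\big(K+|f^*|+b(\cdot,\tfrac14)\big)\mathbf 1_E\big\|_q .$$

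The first term tends to zero by dominated convergence, and the second by absolute continuity of the integral.

In (c), $b(x,u)=F^{-1}(\frac12+u)$. If $a>F^{-1}(\frac12+u_\epsilon)$, then $(1-\epsilon)F(a)>1/2$. Hoeffding's inequality gives $|g-f^*|\le a$ with probability tending to one, uniformly in $Q$. So (6) gives the upper bound in (7). Theorem 1(b) gives the matching lower bound for every universally consistent estimator. □

**Proof of Theorem 3.** There are at most $2M^dN$ pieces. Apply Lemma 1(i) and (ii), and their mirror forms, to each piece with $\varphi=f^*$. By the choice of $t$, with probability at least $1-1/N$ every piece $A$ of every cube $I$ satisfies

$$J_A(f^*)\cap[-b(u_\epsilon),b(u_\epsilon)]\ne\emptyset,\qquad J_A(f^*)\subseteq[-w_I,w_I]. \tag{16}$$

For a piece of measure zero, $J_A=\mathbb R$ almost surely, and (16) is trivial.

We use the monotonicity of order statistics. If $c\le f^*-\varphi\le c'$ on $A$, then each finite endpoint of $J_A(\varphi)$ exceeds the corresponding endpoint of $J_A(f^*)$ by an amount in $[c,c']$.

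Fix $x$ and a cube $I\ni x$ for which the bound in (9) is finite. Let $\varphi^*$ attain $a_I$, and put $w=\max\{w_I,b(u_\epsilon)\}$. By (16), $S_x(I,\varphi^*)\le a_I+w$. Therefore

$$S_x(\hat I,\hat\varphi)\le S:=a_I+w+1/N.$$

The cubes $I$ and $\hat I$ are nested. Let $I^\circ$ be the smaller one, and put $T=\sup_{I^\circ}|\varphi^*-\hat\varphi|$. By Markov's inequality for polynomials, $\varphi^*-\hat\varphi$ oscillates by at most $2d\nu^2T/M\le T/2$ on each piece of $I^\circ$. So on some piece $A$ it has constant sign and absolute value at least $T/2$. By symmetry, assume it is nonnegative there.

Then $f^*-\hat\varphi\ge T/2-a_I$ on $A$. Writing $J_A(f^*)=[L,U]$ and $J_A(\hat\varphi)=[L',U']$, we have

$$L'\ge L+T/2-a_I,\qquad U'\ge U+T/2-a_I.$$

There are two cases.

- If $I^\circ=I$, then $L\ge-w_I$ by (16), and $L'\le V_I(\hat\varphi)\le S$.
- If $I^\circ=\hat I$, then $U\ge-b(u_\epsilon)$ by (16), and $U'\le W_{\hat I}(\hat\varphi)\le S$.

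In both cases $T/2\le S+a_I+w$. Hence

$$|\tilde f(x)-f^*(x)|\le T+a_I\le5a_I+4w+2/N.\qquad\square$$

**Proof of Corollary 2.** Work on the event in Theorem 3. By (A1) and (A2), there are $c_1\in(0,1)$ and $C_1$ with the following property. Suppose that $\epsilon\le\theta\le c_1$ and that $I$ is a dyadic cube of side $\ell$ with

$$\ell^d\ge\delta/\theta^2,\qquad\epsilon Q_{\mathcal X}(I)\le\theta\ell^d,\qquad a_I\le2^\beta R\theta. \tag{17}$$

Then $|\tilde f-f^*|\le C_1\theta$ on $I$. Indeed, the argument of $b$ in $w_I$ is then $O(\theta)$, while $u_\epsilon\le\theta$ and $1/N\le\theta$. Note also that (A3) implies $a_I\le R\ell^\alpha$ for every cube.

Put

$$\theta_0=\delta^{\frac\beta{2\beta+d}},\qquad\theta_1=\delta^{\frac\alpha{2\alpha+d}},\qquad\bar\theta=\max\big\{\theta_1,\ \epsilon^{\frac\alpha{\alpha+d}}\big\}.$$

Choose $N_0$ and $\epsilon_0$ so that $\bar\theta\le c_1$. For $\theta=\bar\theta$, take the smallest dyadic $\ell\ge\bar\theta^{1/\alpha}$. Every cube of that side satisfies (17). So $\|\tilde f-f^*\|_\infty\le C_1\bar\theta$, which proves the case $q=\infty$.

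For $\max\{\theta_0,\epsilon\}\le\theta\le\bar\theta$, take the smallest dyadic $\ell$ with $\ell^d\ge\delta/\theta^2$. The cubes that violate the second condition in (17) have total volume at most $\epsilon/\theta$. No cube violates the third condition if $\theta\ge\theta_1$. If $\theta<\theta_1$, which can happen only for $p<\infty$, then by (A3) the violating cubes have total volume at most

$$\big((\delta/\theta^2)^{\beta/d}/\theta\big)^p=(\theta_0/\theta)^{q_*},\qquad q_*=p(2\beta+d)/d.$$

Integrating the distribution function of the error gives

$$\|\tilde f-f^*\|_q^q\le C\Big((\theta_0+\epsilon)^q+\int_{\theta_0}^{\theta_1}\theta^{q-1}(\theta_0/\theta)^{q_*}\,d\theta+\epsilon\bar\theta^{\,q-1}\Big),$$

where the integral is absent for $p=\infty$.

For $p<\infty$ we have $(\theta_0/\theta_1)^{q_*}=\theta_1^{d/\alpha}$. The integral is therefore $O(\theta_0^q)$ for $q<q_*$, $O(\theta_0^q\log N)$ for $q=q_*$, and $O(\theta_1^{q+d/\alpha})$ for $q>q_*$. Finally, $\epsilon\le\bar\theta^{\,1+d/\alpha}$, so both $\epsilon^q$ and $\epsilon\bar\theta^{\,q-1}$ are at most $\bar\theta^{\,q+d/\alpha}$. Taking $q$-th roots gives (10). □

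**Proof of Theorem 4.** Fix a smooth $\psi\ge0$ with maximum $1$ and support in $(0,1)^d$. For a dyadic $\ell$, let $f_\ell(x)=c_2\ell^\alpha\psi(x/\ell)$.

We first check (A3) for $f_\ell$. At a side length $\ell'\ge\ell$, only one cube has $a_I\neq0$, and the left side of (A3) is at most $c_2(\ell')^{d/p}\ell^\alpha\le c_2(\ell')^\beta$. At $\ell'<\ell$, Taylor's formula bounds it by $Cc_2\ell^\beta(\ell'/\ell)^{\nu+1}\le Cc_2(\ell')^\beta$. So (A3) holds for a small constant $c_2\le1/2$.

Let $\rho_0$ have uniform design and target $0$.

(a) Take the largest dyadic $\ell$ with $\ell^{\alpha+d}\le\epsilon$, and let $\rho_1$ have uniform design and target $f_\ell$. The total variation distance between $\rho_0$ and $\rho_1$ is at most $\|f_\ell\|_1\le\epsilon$. As in [1,19], the measure $(1-\epsilon)\max\{\rho_0,\rho_1\}$ has mass at most one, so it extends to a common $\epsilon$-contamination of both. The data then have the same law in the two cases. For one of them, the error is at least $\|f_\ell\|_q/2$ with probability at least $1/2$. Since $\|f_\ell\|_q$ is a constant multiple of $\ell^{\alpha+d/q}$, the claim follows.

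(b) Use $f=f_\ell$ with $\alpha=\beta_0$, where $\ell$ is the smallest dyadic number at least $K\delta^{1/(2\beta_0+d)}$ and $c_2K^{\beta_0}=6C$. Let $\rho_1$ have target $f$ and design density $e^f/Z$, where $Z=\int e^f$. This density lies in $[1/2,2]$. The joint density of $\rho_1$ satisfies

$$\frac{e^{f(x)}}{2Z}\,e^{-|y-f(x)|}\ge\frac1{2Z}\,e^{-|y|}.$$

So $\rho_1$ is an $\epsilon$-contamination of $\rho_0$, with $\epsilon=1-1/Z\le2\ell^{\beta_0+d}$.

Compare two experiments: clean data from $\rho_1$, and data from $\rho_0$ with this contamination. In the first, (10) with $\beta_0$ bounds the error by $\|f\|_\infty/3$. In the second, (10) with $\beta_1$ bounds it by $o(\ell^{\beta_0})=o(\|f\|_\infty)$. For large $N$, the event $\{\|\hat f\|_\infty>\|f\|_\infty/2\}$ therefore distinguishes the experiments, with both error probabilities at most $1/N$.

The labeled samples have the same law in the two experiments. The Kullback–Leibler divergence of the second experiment from the first is thus

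$$\mathrm{KL}=\tilde N\Big(\log Z-\int f\Big)\le\tilde N\int(e^f-1-f)\le\tilde N\int f^2\le C'\tilde N\,\frac{\log N}N .$$

By the Bretagnolle–Huber inequality [20, Theorem 2.2], the larger error probability of any test is at least $e^{-\mathrm{KL}}/4$. Hence $C'\tilde N(\log N)/N\ge\log(N/4)$, which proves the claim. □

## 4. Numerical Illustration

The numbers in this section are evaluations of the formulas above, not simulation results. Let $X$ be uniform on $[0,1]$, let $f^*=0$, and let the noise be standard Gaussian. The table shows $B_2(\rho,\epsilon)$.

| $\epsilon$ | 0.01 | 0.05 | 0.10 | 0.25 | 0.40 |
|---|---|---|---|---|---|
| Any universally consistent supervised estimator | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Estimator (5) with the median pilot | 0.013 | 0.066 | 0.140 | 0.431 | 0.967 |

For a concrete case, let $\epsilon=0.01$, with outliers spread uniformly over $[0,0.01]$ and all equal to $1000$. Every universally consistent supervised estimator then has limiting $L^2$ error $100$. The limiting error of (5) is at most $0.013$.

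## 5. Discussion

Without unlabeled data, a consistent method must treat a dense cluster of outliers as a true feature of the target. A clean unlabeled sample reveals that the cluster contains too many points. Any growing number of unlabeled points is then enough for breakdown point $1/2$, and order $N$ points are enough for the adaptive rates in Corollary 2.

It is essential that outliers are added to the data, as in (1). If an adversary may instead overwrite the responses on a set of probability $\epsilon$, the marginal does not change. The argument of Theorem 1 then gives infinite bias for every $\tilde N$. We also rely on the unlabeled sample being clean and drawn from $\rho_{\mathcal X}$.

Theorem 2 is asymptotic and gives no rate for the remainder in (6). The estimator in Section 2.3 requires a nonconvex minimization over polynomial coefficients, and its constants grow quickly with $d$ and $\nu$. We have not shown that a single estimator attains both the exact curve (7) and all the rates (10).
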